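\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\actions}{\mathcal{W}}
\newcommand{\regret}{\mathcal{R}}

\title{\bf Short Proofs of Best-Case Lower Bounds in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guzm\'an, Mehta, and Mortazavi bounded the amount by which Follow The Regularized Leader (FTRL) with time-varying regularizers can beat the best fixed action. We prove their theorem by summing one inequality, which compares each action of the learner with the previous one. The proof names the comparator, namely the learner's last action, and it does not need the FTRL subproblems to be solved exactly. We also give short proofs of the two results that show the theorem to be sharp. A bound on the sum of gradients shows that linearized FTRL can have negative linear regret. A single pairing argument, in place of a chain of seven lemmas, identifies the best-case binary sequence for Hedge with two experts. On that sequence the general bound turns out to be tight up to an additive constant.
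\end{abstract}

\section{Introduction}

An upper bound on the regret says that a learner never does much worse than the best fixed action. A \emph{best-case lower bound} says that it never does much better. \citet{blum2018preserving} used such a bound to preserve group fairness when combining experts, and \citet{anagnostides2026collusion} recently used one to compute equilibria in which recommendations have no value to the players.

For linear losses and a fixed regularizer, \citet{gofer2016lower} showed that Follow The Regularized Leader (FTRL) has nonnegative regret. The main theorem of Guzm\'an, Mehta, and Mortazavi (GMM) \citep[Theorem~2]{guzman2021best} is a best-case lower bound for convex losses and arbitrary adaptive regularizers. GMM also showed that their theorem is sharp in two senses. It does not extend to linearized FTRL, and its rate is attained by Hedge with two experts, for which they found the best binary loss sequence exactly. The last result has by far the longest proof. It transforms an arbitrary sequence step by step, with swapping rules like those of \citet{vanerven2014follow} and \citet{lewi2020thompson}.

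We reprove all three results from the definitions, each in a form that implies the original.
\begin{enumerate}
\item We prove the general bound by following the learner's own actions (Section~\ref{sec:general}). This removes GMM's regularized regret, its evaluation at the next minimizer, and its conversion back to the regret. Their proof was already short, and ours is still a telescoping sum, so the saving in length is modest. What remains is one use of each hypothesis per round.
\item For GMM's example with linearized FTRL, one induction replaces a division of the game into four segments and three supporting claims (Section~\ref{sec:negative}). It also improves the leading term of the regret bound from $-3T/64$ to the exact $-T/8$.
\item We find the best-case sequence without transforming any sequence (Section~\ref{sec:best}). The argument covers every $T\ge 12$, where GMM treat even $T\ge16$. It proves uniqueness up to the obvious symmetries, and we sharpen the value $-\Theta(\sqrt T)$ to $-\sqrt T\log 2+O(1)$.
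\end{enumerate}

We begin by fixing the setting.

\section{Problem Setting and Prediction Strategy}
\label{sec:problem}

All logarithms are natural. We write $q(x):=1/(1+e^{x})$. This function is positive and strictly decreasing, and it satisfies $q(x)+q(-x)=1$ and $q(x)\le e^{-x}$.

\paragraph{Problem setting.}
In round $t=1,\dots,T$, Learner plays $w_t\in\actions$, Nature reveals $f_t\colon\actions\to\RR$, and Learner pays $f_t(w_t)$. The regret is
\[
\regret_T:=\sup_{w\in\actions}\sum_{t=1}^T[f_t(w_t)-f_t(w)].
\]
In online convex optimization, $\actions$ and the $f_t$ are convex. We will not need this assumption. Decision-theoretic online learning (DTOL) is the case where $\actions$ is the simplex over $d$ experts and $f_t(w)=\langle\ell_t,w\rangle$ with $\ell_t\in[0,1]^d$. There we write $L_{t,i}:=\sum_{s\le t}\ell_{s,i}$.

\paragraph{FTRL.}
Given regularizers $\Phi_0,\Phi_1,\ldots\colon\actions\to\RR$, where $\Phi_t$ may depend on $f_1,\dots,f_t$, adaptive FTRL plays
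\begin{equation}\label{eq:ftrl}
w_t\in\argmin_{w\in\actions}G_{t-1}(w),
\qquad\text{where}\quad G_t:=f_1+\dots+f_t+\Phi_t .
\end{equation}
As usual, the minimizers are assumed to exist. Ties may be broken arbitrarily.

\section{The general best-case lower bound}
\label{sec:general}

\begin{theorem}[GMM's best-case lower bound]\label{thm:main}
Let $w_1,\dots,w_T$ be given by \eqref{eq:ftrl}, and let $\alpha_1,\dots,\alpha_T$ be real numbers with $\Phi_t(w_t)\le\Phi_{t-1}(w_t)+\alpha_t$. Then
\[
\regret_T\ \ge\ \inf_{w\in\actions}\Phi_T(w)-\inf_{w\in\actions}\Phi_0(w)-\sum_{t=1}^T\alpha_t .
\]
\end{theorem}

\begin{proof}
Put $w_0:=w_1$. The hypothesis on $\alpha_t$ and then the choice of $w_t$ give
\[
G_t(w_t)-f_t(w_t)-\alpha_t\ \le\ G_{t-1}(w_t)\ \le\ G_{t-1}(w_{t-1}).
\]
Summing over $t$ and writing out $G_T(w_T)$ gives
\begin{equation}\label{eq:last}
\sum_{t=1}^T[f_t(w_t)-f_t(w_T)]\ \ge\ \Phi_T(w_T)-\Phi_0(w_1)-\sum_{t=1}^T\alpha_t ,
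\end{equation}
which implies the claim because $w_1$ minimizes $\Phi_0$.
\end{proof}

The closest earlier arguments track the optimal value of the FTRL subproblem. GMM's potential, the regularized regret, equals $\sum_{s\le t}f_s(w_s)-\min G_t$. The proof of \citet[Appendix~A]{anagnostides2026collusion} for a fixed regularizer also follows the optimal value, as does the FTRL regret equality of \citet[Lemma~7.1]{orabona2019modern}. The idea of telescoping the FTRL objective belongs to this line of work, and goes back at least to the be-the-leader argument of \citet{kalai2005efficient}.

Our change is to telescope $G_t(w_t)$, the value at the action just played. As a result, the only property of the algorithm used in \eqref{eq:last} is
\begin{equation}\label{eq:descent}
G_{t-1}(w_t)\le G_{t-1}(w_{t-1})\qquad(2\le t\le T).
\end{equation}
Theorem~\ref{thm:main} therefore holds, with no error term, for a learner that starts at a minimizer of $\Phi_0$ and in each later round takes any number of descent steps on $G_{t-1}$ from its previous action.

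The one-step inequality in GMM's proof, which says that their potential drops by at most $\alpha_t$ in round $t$, is false in this generality. For example, let $\actions=[0,1]$, $\Phi_t\equiv0$, $\alpha_t=0$, $f_1(w)=-w$, $f_2(w)=w$, and $w_1=w_2=0$. Then \eqref{eq:descent} holds, but the potential drops from $1$ to $0$ in round $2$. So the intermediate statement that we skip is stronger than the theorem needs.

\section{The bound for non-increasing learning rates}
\label{sec:rates}

Let $\Phi\le 0$, and suppose that round $t$ uses the regularizer $\Phi_{t-1}=\Phi/\eta_t$, where $\eta_1\ge\dots\ge\eta_T>0$. Since $\Phi_T$ affects no action, we may set $\Phi_T:=\Phi_{T-1}$. Theorem~\ref{thm:main} then applies with all $\alpha_t=0$ and gives $\regret_T\ge(1/\eta_T-1/\eta_1)\inf\Phi$.

In DTOL, taking $\Phi$ to be the negative Shannon entropy and $\eta_t=1/\sqrt t$ gives Decreasing Hedge, which plays $w_{t,i}\propto\exp(-\eta_tL_{t-1,i})$. For this algorithm,
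\begin{equation}\label{eq:hedge}
\regret_T\ge-(\sqrt T-1)\log d .
\end{equation}

\section{The negative result for linearized FTRL}
\label{sec:negative}

GMM's example is as follows. Let $T$ be even, $\actions=[0,1]$, and $f_t(p)=\frac12(p-y_t)^2$, where $y_t=0$ for $t\le T/2$ and $y_t=1$ afterwards. Linearized FTRL with the entropic regularizer and $\eta_t=1/\sqrt t$ plays
\[
p_t=q\bigl(Z_{t-1}/\sqrt t\,\bigr),\qquad\text{where}\quad Z_t:=\sum_{s=1}^t(p_s-y_s)
\]
is the sum of the gradients.

\begin{theorem}\label{thm:linearized}
In this example, $-\frac T8\le\regret_T\le-\frac T8+\frac32\sqrt T\log T+3$.
\end{theorem}

\begin{proof}
Let $M:=\sqrt T\log T$. We show by induction from $Z_0=0$ that $|Z_t|\le M+1+t/T$. If $|Z_{t-1}|\le M$, this holds because $|p_t-y_t|\le1$. If $Z_{t-1}>M$, then $p_t\le q(\log T)\le 1/T$, so $-1\le Z_t\le Z_{t-1}+1/T$. The case $Z_{t-1}<-M$ is symmetric.

The gradients are positive in the first half and negative in the second. Learner's total loss is therefore at most
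\[
\frac12\sum_{t=1}^T|p_t-y_t|=\frac12\bigl(2Z_{T/2}-Z_T\bigr)\le\frac32(M+2).
\]
It is also nonnegative, and the best fixed action $p=\frac12$ has total loss $T/8$.
\end{proof}

The property $Z_T=o(T)$ is what \citet{angelopoulos2025gradient} call gradient equilibrium. Our way of bounding $Z_t$ is modelled on the argument of \citet{gibbs2021adaptive} that the iterates of adaptive conformal inference stay bounded.

\section{The best-case binary sequence for two experts}
\label{sec:best}

We now run Decreasing Hedge, with $\eta_t=1/\sqrt t$, on losses $\ell_t\in\{0,1\}^2$. Define the \emph{gap} $D_t:=|L_{t,1}-L_{t,2}|$. It starts at $0$. We call round $t$ a \emph{rise}, a \emph{fall}, or \emph{flat} according as $D_t-D_{t-1}$ is $1$, $-1$, or $0$.

\begin{definition}
For $0\le n\le T/2$, a \emph{trapezoid of height $n$} is a loss sequence whose first $n$ rounds are rises, whose last $n$ rounds are falls, and whose other rounds are flat. Up to exchanging the experts and replacing copies of $\binom00$ by $\binom11$, it is
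\[
\textstyle\binom01^{n}\binom00^{T-2n}\binom10^{n}.
\]
\end{definition}

For even $T$, GMM's canonical sequence is a trapezoid of height $T/2-1$.

\begin{theorem}\label{thm:best}
Let $T\ge12$. The binary sequences of length $T$ with the least regret are exactly the trapezoids of height $\lfloor T/2\rfloor-1$. Their regret $\regret_T^*$ satisfies
\begin{equation}\label{eq:value}
\log2-\sqrt T\log2\ \le\ \regret_T^*\ \le\ 6-\sqrt T\log2 .
\end{equation}
\end{theorem}

The next three subsections prove the theorem.

\subsection{Pairing falls with rises}

In round $t$, Hedge puts weight $q(\eta_tD_{t-1})$ on the trailing expert, or on each expert if they are tied. In a rise, only a trailing or tied expert suffers a loss and $\min_iL_{t,i}$ is unchanged, so the regret grows by this weight. In a fall, Hedge pays one minus this weight and $\min_iL_{t,i}$ grows by one, so the regret shrinks by this weight. A flat round leaves the regret unchanged. Hence
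\begin{equation}\label{eq:gap}
\regret_T=\sum_{t=1}^T(D_t-D_{t-1})\,q(\eta_tD_{t-1}).
\end{equation}
This way of writing the regret is known from worst-case analyses. \citet{harvey2020optimal} use it, and the idea of following the gap appears already in \citet{feder1992universal}.

By \eqref{eq:gap}, a trapezoid of height $n$ has regret
\[
S_n:=\sum_{j=1}^nc_j,\qquad\text{where}\quad c_j:=q\bigl(\eta_j\,(j-1)\bigr)-q\bigl(\eta_{T+1-j}\,j\bigr).
\]
We use this formula to define $S_n$ for all $0\le n\le T$.

\begin{lemma}\label{lem:pairing}
For every binary loss sequence there is an $n\le T/2$ such that $\regret_T\ge S_n$. If equality holds and $n\ge2$, the sequence is a trapezoid of height $n$.
\end{lemma}

\begin{proof}
For each $k\ge1$, the steps of the gap between $k-1$ and $k$ alternate in direction, starting with a rise. Pair each fall from $k$ with the next rise to $k$, if there is one. Let $n$ be the number of unpaired falls. We split \eqref{eq:gap} into three parts.

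\emph{Pairs.} A fall from $k$ in round $t$ and its partner in round $s>t$ contribute $q(\eta_s(k-1))-q(\eta_tk)$, which is positive because $\eta_s\le\eta_t$.

\emph{Unpaired falls.} After an unpaired fall from $k$, the gap stays below $k$. So these falls start from strictly decreasing positive heights. The $j$th from the end thus starts from height at least $j$, in a round no later than $T+1-j$. It contributes at least $-q(\eta_{T+1-j}\,j)$.

\emph{Unpaired rises.} By the previous paragraph, the gap reaches $n$. For $1\le j\le n$, the first rise to $j$ is unpaired and occurs no earlier than round $j$. It contributes at least $q(\eta_j(j-1))$. Any further unpaired rise contributes a positive amount.

We have found $n$ falls and $n$ rises, so $n\le T/2$, and adding the three parts gives $\regret_T\ge S_n$.

In the case of equality there are no pairs and no further rises. Since $\eta_t$ is strictly decreasing, the falls occupy the last $n$ rounds, and the rise to $j$ occurs in round $j$ for $2\le j\le n$. If $n\ge2$, the rise to $1$ must then occur in round $1$.
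\end{proof}

\subsection{The optimal height}

Let $m:=\lfloor T/2\rfloor-1\ge5$. For $j\ge2$, comparing the squares of $(j-1)/\sqrt j$ and $j/\sqrt{T+1-j}$ shows that $c_j$ has the sign of $\theta_j-T$, where
\[
\theta_j:=j-1+\frac{j^3}{(j-1)^2}=2j+1+\frac{3j-2}{(j-1)^2}.
\]
We have $\theta_2,\theta_3,\theta_4<11$, and $2j+1<\theta_j<2j+2$ for $j\ge5$. Hence $c_j<0$ for $2\le j\le m$, and $c_j>0$ for $m<j\le T$. So $S_m$ is strictly the smallest of $S_1,\dots,S_T$.

It remains to compare $S_m$ with $S_0=0$. We have $S_m<S_4$, and $S_4$ decreases as $T$ grows. At $T=12$, rounding each of its eight terms to three decimals gives
\[
S_4\le(0.500+0.330+0.240+0.182)-(0.428+0.354+0.279+0.209)+8\cdot0.0005<0 .
\]
Thus $S_m<S_n$ for every $n\ne m$. Together with Lemma~\ref{lem:pairing}, this proves the first assertion of Theorem~\ref{thm:best}, with $\regret_T^*=S_m$.

\subsection{Estimating the regret}

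The lower bound in \eqref{eq:value} is \eqref{eq:hedge} with $d=2$. For the upper bound, we have just seen that $\regret_T^*\le S_T$. Write $S_T=A-B$, where
\[
A:=\sum_{i=0}^{T-1}q\Bigl(\frac{i}{\sqrt{i+1}}\Bigr),
\qquad
B:=\sum_{j=1}^Tq\Bigl(\frac{j}{\sqrt{N-j}}\Bigr),
\qquad N:=T+1 .
\]
Since $i/\sqrt{i+1}\ge\sqrt{i/2}$ for $i\ge1$, we have $A\le\frac12+\int_0^\infty e^{-\sqrt{x/2}}\,dx=\frac92$.

For $B$, substitute $y=x/\sqrt{N-x}$, an increasing bijection from $[0,N)$ to $[0,\infty)$. Its inverse $x=\frac12\bigl(y\sqrt{y^2+4N}-y^2\bigr)$ has derivative at least $\sqrt N-y$. Using $\int_0^\infty q(y)\,dy=\log2$ and $\int_0^\infty y\,q(y)\,dy\le1$, we get
\[
\frac12+B\ \ge\ \int_0^Nq\Bigl(\frac{x}{\sqrt{N-x}}\Bigr)dx\ \ge\ \int_0^\infty q(y)\bigl(\sqrt N-y\bigr)\,dy\ \ge\ \sqrt N\log2-1 .
\]
Hence $A-B\le6-\sqrt T\log2$, which completes the proof of Theorem~\ref{thm:best}. \qed

\medskip
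The bounds \eqref{eq:value} imply those stated by GMM, which are
\[
-\frac{e^2}{1-1/e}\sqrt T-\frac12\ \le\ \regret_T^*\ \le\ -\frac{\sqrt T}{1+e^{\sqrt2}}+\frac{12}{\sqrt e}+\frac12 .
\]

\section{Discussion}

The best-case lower bound for FTRL rests only on the fact that each update does not worsen the current objective. Such a learner cannot beat its own last action by more than the changes in its regularizer allow. For Decreasing Hedge with two experts, Theorem~\ref{thm:best} shows that this reasoning gives away less than $6$ in total, however long the game.

The inequality in Lemma~\ref{lem:pairing} uses little about Hedge. It holds for any symmetric rule whose weight on the trailing expert depends only on the round and the gap, and is non-decreasing in the former and non-increasing in the latter. Every such rule therefore has a trapezoid among its best-case binary sequences. With three or more experts a single gap no longer describes the game, and we do not know whether a similar pairing identifies the best case there.

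\end{document}
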